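\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\rb}{\overline{r}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the majorized PAM method\\ with subspace correction}
\author{Claude}
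\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Qian and Pan proved that the matrix iterates and the column subspaces generated by the majorized proximal alternating minimization (PAM) method with subspace correction converge when the objective is a KL function and an additional condition holds along the iterates. We give a short, self-contained proof of their theorem that does not need the additional condition. The KL inequality is applied at one rescaled factor pair per iteration, where the subgradient and the objective value are estimated by direct calculation. Singular vectors of different iterates are never aligned, and no perturbation theory for the SVD is used.
\end{abstract}

\noindent\textbf{Keywords:} low-rank factorization, alternating minimization, subspace correction, KL property

\noindent\textbf{MSC Classification:} 90C26, 49J52, 65K05

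\section{Introduction}\label{sec1}

Given integers $1\le r\le n\le m$, put $\mathbb{X}_r:=\R^{n\times r}\times\R^{m\times r}$. The subject of this paper is the composite factorization model
\begin{equation}\label{prob}
 \min_{(U,V)\in\mathbb{X}_r}\ \Phi(U,V):=f(UV^\top)+g(U)+g(V),
\end{equation}
in which, with $W_i$ denoting the $i$th column of $W$,
\[
 g(W):=\lambda\vartheta(W)+\frac{\mu}{2}\|W\|_F^2,\qquad \vartheta(W):=\sum_i\theta(\|W_i\|).
\]
Here $\lambda,\mu>0$, and the loss $f:\R^{n\times m}\to\R$ is bounded below and has an $L_f$-Lipschitz gradient. The penalty $\theta:[0,\infty)\to\R$ satisfies
\begin{description}
 \item[(C.1)] $\theta$ vanishes at $0$ and is positive on $(0,\infty)$;
 \item[(C.2)] $\theta$ is differentiable on $(0,\infty)$.
\end{description}
The examples considered in \cite{TQP24} are $\theta_1(t)={\rm sign}(t)$, $\theta_2(t)=t^2$, $\theta_3(t)=t$, and $\theta_4(t)=t^p$ with $p\in\{1/2,2/3\}$. That paper also asks for a closed-form proximal mapping of $\theta$, which matters only for computation.

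\subsection{Related work}

The method studied here updates one factor at a time and rebalances the pair by an SVD after each update. This subspace correction comes from softImpute-ALS \cite{Hastie15}. Tao, Qian and Pan used it for $\theta_1$ in \cite{TQP22} and for model \eqref{prob} in \cite{TQP24}. Since an SVD can move the factors far while leaving their product unchanged, the standard Kurdyka--{\L}ojasiewicz (KL) analysis of alternating methods \cite{Attouch10,Bolte14} does not apply directly.

The only proof of full convergence known to us is that of \cite[Section 4]{TQP24}. It first establishes subsequence convergence, then aligns consecutive factor pairs through a $\sin\Theta$ theorem \cite{Dopico00}, and finally transports the optimality conditions along the aligning matrices to bound a subgradient at the corrected iterate. The gradient of $\vartheta$ need not respect this transport, so the subgradient bound rests on an additional condition on the iterates. That condition is automatic for $\theta_1$. For $\theta_4$ it is verified by a separate induction, provided that some accumulation point has distinct nonzero singular values.

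We borrow several ideas. The descent property and the stabilization of the rank are due to \cite{TQP22,TQP24}, and we reprove them. Measuring stationarity at an auxiliary point is a device used in \cite{Drusvyatskiy21} and, together with the KL inequality, in \cite{Bonettini23}. Our Lemma \ref{lem-KL} combines it with the telescoping argument of \cite{Absil05,Bolte14}. We also use the fact that both partial gradients of $f(UV^\top)$ determine the block $U^\top\nabla f(UV^\top)V$. This overlap appears in \cite{Olikier23} for smooth rank-constrained problems, and in \cite[Theorem 3.1]{Chen26} at exact critical points of the factorized Schatten model.

\subsection{Main contribution}

Theorem \ref{thm-main} gives every conclusion of the full convergence theorem of \cite{TQP24}, under weaker hypotheses. The additional condition on the iterates is dropped, and the assumption on the proximal mapping of $\theta$ is replaced by one of its consequences. In particular, $\theta_4$ is covered with no restriction on singular values, and $\theta_3$ is covered as well.

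The new step is Proposition \ref{prop-key}. We take the balanced pair in the middle of an iteration and give both of its factors the column norms of the next update. The two partial gradients of the regularizer then involve the same diagonal matrix, and the optimality condition of that update involves it too. This replaces the alignment and the transport of gradients. It also gives stationarity of the limit without a separate subsequence analysis.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the trace inner product and its norm. The column and row spaces of $W$ are $\col(W)$ and $\row(W)$, and $\|W\|_{2,0}$ counts its nonzero columns. The set of $l\times s$ matrices with orthonormal columns is $\mathbb{O}^{l\times s}$.

A \emph{balanced pair} of a matrix $X\in\R^{n\times m}$ of rank at most $r$ is a pair $(PD,QD)$ such that $X=PD^2Q^\top$, where $P\in\mathbb{O}^{n\times r}$, $Q\in\mathbb{O}^{m\times r}$, and $D$ is diagonal with nonnegative nonincreasing diagonal entries. In either factor, the nonzero columns are exactly the first $\rank(X)$ ones. The relation $A^k=O(t_k)$ means that $\|A^k\|_F\le Ct_k$ for all large $k$, with $C$ independent of $k$.

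\section{Preliminaries}\label{sec2}

\subsection{Stationary points of problem \eqref{prob}}

Let $\partial$ denote the limiting subdifferential \cite[Definition 8.3]{RW98}. A pair $(U,V)$ is \emph{stationary} if $0\in\partial\Phi(U,V)$. We need only one explicit subgradient. Set $h(t):=\mu+\lambda\theta'(t)/t$ for $t>0$ and $h(0):=0$, and let $H(W)$ be the diagonal matrix with entries $h(\|W_i\|)$. The function $x\mapsto\lambda\theta(\|x\|)+\frac{\mu}{2}\|x\|^2$ has gradient $h(\|x\|)x$ at $x\ne0$ and is minimal at $x=0$. Hence $WH(W)$ is a regular subgradient of $g$ at any $W$, and
\begin{equation}\label{def-S}
 S(U,V):=\big(\nabla f(UV^\top)V+UH(U),\ \nabla f(UV^\top)^\top U+VH(V)\big)\in\partial\Phi(U,V)
\end{equation}
for all $(U,V)\in\mathbb{X}_r$. In particular, $\partial\Phi$ is nowhere empty.

\subsection{Kurdyka--{\L}ojasiewicz property}

\begin{definition}[\cite{Attouch10}]\label{def-KL}
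The objective $\Phi$ is a \emph{KL function} if each $Y^*\in\mathbb{X}_r$ admits $\varepsilon,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
\[
 \varphi'\big(\Phi(Y)-\Phi(Y^*)\big)\dist(0,\partial\Phi(Y))\ge1
\]
whenever $\|Y-Y^*\|_F<\varepsilon$ and $0<\Phi(Y)-\Phi(Y^*)<\eta$.
\end{definition}

If a KL function is constant on a compact set $\Omega$, then one triple $(\varepsilon,\eta,\varphi)$ serves all $Y^*\in\Omega$ \cite[Lemma 6]{Bolte14}: cover $\Omega$ by finitely many of the balls and add the corresponding functions $\varphi$.

\begin{lemma}\label{lem-KL}
Let $\Phi$ be a KL function, let $\{\Phi_k\}$ be a nonincreasing convergent sequence of reals, and put $\delta_k:=\sqrt{\Phi_k-\Phi_{k+1}}$. Let $\{Y^k\}$ lie in a compact set $K\subset\mathbb{X}_r$ such that $\Phi|_K$ is continuous. If, for some $C>0$ and all large $k$,
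\[
 \|S(Y^k)\|_F\le C\delta_k\quad\text{and}\quad|\Phi(Y^k)-\Phi_k|\le C\delta_k^2,
\]
then $\sum_k\delta_k<\infty$.
\end{lemma}

\begin{proof}
Write $\varpi:=\lim_k\Phi_k$ and $e_k:=\Phi_k-\varpi$. Since $\Phi(Y^k)\to\varpi$, we have $\Phi=\varpi$ on the compact set $\Omega$ of cluster points of $\{Y^k\}$. Also, $\dist(Y^k,\Omega)\to0$. Take $\varphi$ for this $\Omega$ as above, and define the concave function
\[
 \psi(t):=2C\varphi(t/2)+2\sqrt{2Ct},\qquad\text{so that}\quad\psi'(t)=C\varphi'(t/2)+\sqrt{2C/t}.
\]
Let $k$ be large with $e_k>0$. If $C\delta_k^2\ge e_k/2$, then $\delta_k\sqrt{2C/e_k}\ge1$. Otherwise $\Phi(Y^k)-\varpi\ge e_k/2$, and, as $\varphi'$ is nonincreasing, the KL inequality at $Y^k$ gives $C\delta_k\varphi'(e_k/2)\ge1$. In both cases $\delta_k\psi'(e_k)\ge1$, so
\[
 \delta_k\le\psi'(e_k)\delta_k^2=\psi'(e_k)(e_k-e_{k+1})\le\psi(e_k)-\psi(e_{k+1}).
\]
The inequality between the outer terms is trivial when $e_k=0$. Summing it over $k$ proves the claim.
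\end{proof}

\section{The majorized PAM with subspace correction}\label{sec3}

The method is built on the function
\[
 \widehat\Phi(U,V;X):=f(X)+\langle\nabla f(X),UV^\top-X\rangle+\frac{L_f}{2}\|UV^\top-X\|_F^2+g(U)+g(V),
\]
which is at least $\Phi(U,V)$ and equals it when $X=UV^\top$.

\begin{algo}[\cite{TQP22,TQP24}]\label{alg}
Take $\Ub^0\in\mathbb{O}^{n\times r}$ and $\Vb^0\in\mathbb{O}^{m\times r}$, and put $\Xb^0:=\Ub^0(\Vb^0)^\top$. Let all parameters $\gamma_{1,k},\gamma_{2,k}$ lie in a fixed interval $[\underline\gamma,\overline\gamma]\subset(0,\infty)$. For $k=0,1,2,\dots$:
\begin{enumerate}
 \item Choose $U^{k+1}\in\argmin_U\big\{\widehat\Phi(U,\Vb^k;\Xb^k)+\frac{\gamma_{1,k}}{2}\|U-\Ub^k\|_F^2\big\}$.
 \item Let $(\Uh^{k+1},\Vh^{k+1})$ be a balanced pair of $\Xh^{k+1}:=U^{k+1}(\Vb^k)^\top$.
 \item Choose $V^{k+1}\in\argmin_V\big\{\widehat\Phi(\Uh^{k+1},V;\Xh^{k+1})+\frac{\gamma_{2,k}}{2}\|V-\Vh^{k+1}\|_F^2\big\}$.
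 \item Let $(\Ub^{k+1},\Vb^{k+1})$ be a balanced pair of $\Xb^{k+1}:=\Uh^{k+1}(V^{k+1})^\top$.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem-alg}
\textbf{(a)} Every run of \cite[Algorithm 1]{TQP24} is a run of Algorithm \ref{alg}. There, with $\Vb^k=\overline P\,\overline D$, step 2 computes a thin SVD $U^{k+1}\overline D=\widehat P\widehat D^2\widehat Q^\top$ and returns $(\widehat P\widehat D,\overline P\widehat Q\widehat D)$. This is a balanced pair of $\Xh^{k+1}=\widehat P\widehat D^2(\overline P\widehat Q)^\top$, and step 4 is symmetric. The rule $\gamma_{j,k+1}=\max\{\underline{\gamma_j},\varrho\gamma_{j,k}\}$ used there, with $\gamma_{j,0},\underline{\gamma_j}>0$ and $\varrho\in(0,1)$, keeps the parameters in a compact subinterval of $(0,\infty)$.

\noindent\textbf{(b)} The columns of $\Vb^k$ are orthogonal, so step 1 splits over the columns of $U$. With $d_i:=\|\Ub_i^k\|=\|\Vb_i^k\|$ and $\tau_i:=L_fd_i^2+\gamma_{1,k}$, it reads
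\begin{equation}\label{column}
 U_i^{k+1}\in\argmin_{u}\Big\{\langle\nabla f(\Xb^k)\Vb_i^k,u\rangle+\frac{\tau_i}{2}\|u-\Ub_i^k\|^2+\frac{\mu}{2}\|u\|^2+\lambda\theta(\|u\|)\Big\}.
\end{equation}
The same holds for $V_i^{k+1}$, with $(\nabla f(\Xh^{k+1})^\top,\Uh^{k+1},\Vh^{k+1},\gamma_{2,k})$ in place of $(\nabla f(\Xb^k),\Vb^k,\Ub^k,\gamma_{1,k})$.
\end{remark}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

The following two assumptions are in force throughout this section.

\begin{assumption}\label{ass1}
If $\rank(X)\le r$, every balanced pair of $X$ minimizes $\vartheta(U)+\vartheta(V)$ over the pairs $(U,V)\in\mathbb{X}_r$ with $UV^\top=X$.
\end{assumption}

\begin{assumption}\label{ass2}
$\liminf_{t\downarrow0}\theta(t)/t>0$.
\end{assumption}

\begin{remark}\label{rem-ass}
\textbf{(a)} Both follow from the assumptions of \cite{TQP24}. The first is the case $\kappa=r$ of Assumption 1 there. Assumption 2 there provides, in particular, $\gamma,c_p>0$ such that for every $t\ge0$ the set $\argmin_{s\ge0}\{(s-t)^2/(2\gamma)+\theta(s)\}$ is $\{0\}$ or lies in $[c_p,\infty)$. For $t=c_p/2$, each $s\ge c_p$ gives a larger value than $s=0$, so $0$ is the minimizer. Thus $\theta(s)\ge s(c_p-s)/(2\gamma)$ for all $s\ge0$, which implies our Assumption \ref{ass2}.

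\noindent\textbf{(b)} The function $h$ is continuous on $(0,\infty)$. Indeed, apply Assumption \ref{ass1} to factors whose first columns have norms $a,b>0$ and whose other columns vanish. This gives $2\theta(\sqrt{ab})\le\theta(a)+\theta(b)$. So the differentiable function $x\mapsto\theta(e^x)$ is midpoint convex, hence convex, hence $C^1$.
\end{remark}

\subsection{Descent and stabilization of the rank}

\begin{lemma}\label{lem-descent}
All iterates are bounded, and $\Phi_k:=\Phi(\Ub^k,\Vb^k)$ is nonincreasing and convergent. The values $\Phi(\Uh^{k+1},\Vh^{k+1})$ and $\Phi(\Uh^{k+1},V^{k+1})$ lie in $[\Phi_{k+1},\Phi_k]$. With $\delta_k:=\sqrt{\Phi_k-\Phi_{k+1}}$, each of
\[
 U^{k+1}-\Ub^k,\qquad V^{k+1}-\Vh^{k+1},\qquad\Xh^{k+1}-\Xb^k,\qquad\Xb^{k+1}-\Xh^{k+1}
\]
is $O(\delta_k)$.
\end{lemma}

\begin{proof}
If $(PD,QD)$ is a balanced pair of $UV^\top$, then $D^2=P^\top UV^\top Q$, so
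\[
 \|PD\|_F^2+\|QD\|_F^2=2\langle P^\top U,Q^\top V\rangle\le\|U\|_F^2+\|V\|_F^2.
\]
By this and Assumption \ref{ass1}, steps 2 and 4 do not increase $\Phi$. Comparing the minimizers in steps 1 and 3 with $\Ub^k$ and $\Vh^{k+1}$, we therefore get
\begin{align*}
 \Phi_k-\tfrac12\underline\gamma\|U^{k+1}-\Ub^k\|_F^2&\ge\Phi(U^{k+1},\Vb^k)\ge\Phi(\Uh^{k+1},\Vh^{k+1}),\\
 \Phi(\Uh^{k+1},\Vh^{k+1})-\tfrac12\underline\gamma\|V^{k+1}-\Vh^{k+1}\|_F^2&\ge\Phi(\Uh^{k+1},V^{k+1})\ge\Phi_{k+1}.
\end{align*}
All claims follow, because $\Phi$ is bounded below and coercive, $\Xh^{k+1}-\Xb^k=(U^{k+1}-\Ub^k)(\Vb^k)^\top$, and $\Xb^{k+1}-\Xh^{k+1}=\Uh^{k+1}(V^{k+1}-\Vh^{k+1})^\top$.
\end{proof}

\begin{lemma}\label{lem-rank}
There are $\rb\in\{0,\dots,r\}$ and $c>0$ such that, for all large $k$, the first $\rb$ columns of each of $U^k,V^k,\Uh^k,\Vh^k,\Ub^k,\Vb^k$ have norm at least $c$, the other columns vanish, and
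\begin{equation}\label{spaces}
 \col(U^{k+1})=\col(\Ub^{k+1})=\col(\Uh^{k+1}),\qquad\col(V^k)=\col(\Vb^k)=\col(\Vh^{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $a:=\|U_i^{k+1}\|>0$. Comparison with $u=0$ in \eqref{column} gives
\[
 \frac{\mu a}{2}+\frac{\lambda\theta(a)}{a}\le\big(\|\nabla f(\Xb^k)\|+\tau_i\big)d_i.
\]
The left side has a positive infimum over $a>0$ by Assumption \ref{ass2}, and the coefficient of $d_i$ is bounded by Lemma \ref{lem-descent}. The same applies to step 3. Hence there is $c>0$ such that, for all $i$ and $k$,
\begin{equation}\label{survive}
 U_i^{k+1}\ne0\ \Longrightarrow\ \|\Ub_i^k\|\ge2c,\qquad V_i^{k+1}\ne0\ \Longrightarrow\ \|\Vh_i^{k+1}\|\ge2c.
\end{equation}
It follows that
\[
 \rank(\Xb^{k+1})\le\|V^{k+1}\|_{2,0}\le\rank(\Xh^{k+1})\le\|U^{k+1}\|_{2,0}\le\rank(\Xb^k).
\]
These integers are eventually all equal to some $\rb$. By \eqref{survive}, the nonzero columns of all six factors are then the first $\rb$ ones, and in the balanced pairs they have norm at least $2c$. Since $\delta_k\to0$, Lemma \ref{lem-descent} gives the lower bound $c$ for $U^k$ and $V^k$.

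Finally, if $AB^\top$ has rank $\rb$ and $A,B$ each have $\rb$ nonzero columns, then $\col(A)=\col(AB^\top)$ and $\col(B)=\row(AB^\top)$. Applying this to the two factorizations in each of steps 2 and 4 yields \eqref{spaces}.
\end{proof}

\subsection{Full convergence of the iterate sequence}

If $\rb=0$, all iterates eventually vanish and $S(0,0)=0$, so Theorem \ref{thm-main} below is trivial. Assume therefore that $\rb\ge1$ and that $k$ is large. From now on we omit the last $r-\rb$ columns of every factor. They are zero and do not affect products, $\Phi$ or $\|S\|_F$. Write
\[
 (\Uh^{k+1},\Vh^{k+1})=(P^kD^k,Q^kD^k)\quad\text{with}\quad P^k\in\mathbb{O}^{n\times\rb},\ Q^k\in\mathbb{O}^{m\times\rb}
\]
and $D^k$ positive diagonal, and define the rescaled pair
\begin{equation}\label{def-Y}
 Y^k:=(P^kE^k,Q^kE^k),\qquad E^k:=\Diag\big(\|V_1^{k+1}\|,\dots,\|V_{\rb}^{k+1}\|\big).
\end{equation}
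By Lemmas \ref{lem-descent} and \ref{lem-rank}, the diagonal entries of $D^k$ and $E^k$ stay in a compact interval $[c,\beta]\subset(0,\infty)$, and $E^k-D^k=O(\delta_k)$. The matrices $H^k:=H(V^{k+1})=H(E^k)$ are bounded by Remark \ref{rem-ass}(b).

\begin{proposition}\label{prop-key}
With $G^k:=\nabla f(\Xh^{k+1})$, the following estimates hold:
\begin{description}
 \item[(i)] $(G^k)^\top P^k+Q^kH^k=O(\delta_k)$ and $G^kQ^k+P^kH^k=O(\delta_k)$;
 \item[(ii)] $S(Y^k)=O(\delta_k)$;
 \item[(iii)] $\Phi(Y^k)-\Phi_k=O(\delta_k^2)$.
\end{description}
\end{proposition}

\begin{proof}
We drop the index from $P,Q,D,E,G,H,Y,\delta$, and write $U=U^{k+1}$, $V=V^{k+1}$ and $\Vb=\Vb^k$.

\textbf{(i)} The columns of $U$ and $V$ are nonzero, so the objective in \eqref{column} and its counterpart for step 3 have zero gradient at these columns. By Lemma \ref{lem-descent}, and since $\nabla f(\Xb^k)=G+O(\delta)$, this gives
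\begin{equation}\label{opt}
 G\Vb+U\,H(U)=O(\delta),\qquad G^\top PD+VH=O(\delta).
\end{equation}
In the second relation, substitute $V=QD+O(\delta)$ and multiply on the right by $D^{-1}$. As $D$ and $H$ commute, we obtain the first estimate,
\begin{equation}\label{first}
 G^\top P=-QH+O(\delta).
\end{equation}
By \eqref{spaces}, $(I-PP^\top)U=0$ and $Q=\Vb T$ for some matrix $T$. Here $\|T\|\le1/c$, because the columns of $\Vb$ are orthogonal with norms at least $c$. Multiplying the first relation in \eqref{opt} by $I-PP^\top$ on the left and by $T$ on the right gives $(I-PP^\top)GQ=O(\delta)$. Together with \eqref{first}, this yields
\[
 GQ=P(G^\top P)^\top Q+O(\delta)=-PH+O(\delta).
\]

\textbf{(ii)} The product of the pair $Y$ is $Z:=PE^2Q^\top=\Xh^{k+1}+O(\delta)$, so $\nabla f(Z)=G+O(\delta)$. Both factors of $Y$ have the same column norms as $V$. Thus, by \eqref{def-S} and (i),
\[
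 S(Y)=\big((\nabla f(Z)Q+PH)E,\ (\nabla f(Z)^\top P+QH)E\big)=O(\delta).
\]

\textbf{(iii)} Since $g(PE)=g(QE)=g(V)$ and $g(PD)=g(QD)$, the regularizers cancel in the second difference
\[
 \Delta:=\Phi(PE,QE)-2\Phi(PD,V)+\Phi(PD,QD)=f(Z)-2f(\Xb^{k+1})+f(\Xh^{k+1}).
\]
We have $Z-2\Xb^{k+1}+\Xh^{k+1}=PN^\top$ with $N:=QE^2-2VD+QD^2=O(\delta)$. Expanding $f$ to first order at $\Xh^{k+1}$ and using \eqref{first}, we get
\[
 \Delta=\langle G^\top P,N\rangle+O(\delta^2)=-\sum_{i=1}^{\rb}H_{ii}\langle Q_i,N_i\rangle+O(\delta^2).
\]
Each inner product in the sum is a perfect square:
\[
 \langle Q_i,N_i\rangle=\|V_i\|^2-2D_{ii}\langle Q_i,V_i\rangle+D_{ii}^2=\|V_i-D_{ii}Q_i\|^2=O(\delta^2).
\]
Hence $\Delta=O(\delta^2)$. By Lemma \ref{lem-descent}, both $\Phi(PD,V)$ and $\Phi(PD,QD)$ are within $\delta^2$ of $\Phi_k$, and (iii) follows.
\end{proof}

\begin{theorem}\label{thm-main}
Let $\Phi$ be a KL function and let Assumptions \ref{ass1}--\ref{ass2} hold. Then every run of Algorithm \ref{alg} has the following properties.
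\begin{description}
 \item[(i)] $\sum_k\big(\|\Xh^{k+1}-\Xb^k\|_F+\|\Xb^{k+1}-\Xh^{k+1}\|_F\big)<\infty$. In particular, $\{\Xb^k\}$ and $\{\Xh^k\}$ have a common limit $X^*$.
 \item[(ii)] In the Painlev\'e--Kuratowski sense, $\col(U^k)$, $\col(\Ub^k)$ and $\col(\Uh^k)$ converge to $\col(X^*)$, while $\col(V^k)$, $\col(\Vb^k)$ and $\col(\Vh^k)$ converge to $\row(X^*)$.
 \item[(iii)] Every balanced pair of $X^*$ is a stationary point of \eqref{prob}.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(i)} The pairs $Y^k$ lie in the compact set of pairs whose first $\rb$ columns have norms in $[c,\beta]$ and whose other columns vanish. The restriction of $\Phi$ to this set is continuous. By Proposition \ref{prop-key}(ii)--(iii) and Lemma \ref{lem-KL}, $\sum_k\delta_k<\infty$. Now apply Lemma \ref{lem-descent}.

\textbf{(ii)} Let $(P,D,Q)$ be any cluster point of the bounded sequence $\{(P^k,D^k,Q^k)\}$. Then $X^*=PD^2Q^\top$ with $D$ invertible, so $PP^\top$ is the orthogonal projector onto $\col(X^*)$. As the cluster point was arbitrary, $P^k(P^k)^\top$ converges to this projector. Hence $\dist(u,\col(P^k))\to\dist(u,\col(X^*))$ for every $u\in\R^n$, and the inner and outer limits of $\col(P^k)$ both equal $\col(X^*)$. Likewise $\col(Q^k)\to\row(X^*)$. The claim follows from \eqref{spaces}.

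\textbf{(iii)} Fix one such cluster point. Since $E^k-D^k\to0$ and $h$ is continuous on $[c,\beta]$, Proposition \ref{prop-key}(i) gives
\begin{equation}\label{limit}
 \nabla f(X^*)Q+P\,H(D)=0,\qquad\nabla f(X^*)^\top P+Q\,H(D)=0.
\end{equation}
Apart from its zero columns, any balanced pair of $X^*$ has the form $(PRD,QR'D)$, where $R,R'$ are orthogonal and $RD^2R'^\top=D^2$. Multiplying this equation by its transpose gives $RD^4R^\top=D^4$, so $R_{ij}=0$ unless $D_{ii}=D_{jj}$. Thus $R$ commutes with $D$ and with $H(D)$, and consequently $R'=R$. Multiplying \eqref{limit} on the right by $RD$ now shows that $S(PRD,QRD)=0$, and the pair is stationary by \eqref{def-S}.
\end{proof}

\begin{remark}
\textbf{(a)} By Remarks \ref{rem-alg}(a) and \ref{rem-ass}(a), Theorem \ref{thm-main} contains the full convergence theorem of \cite{TQP24}. As for the examples, Assumption \ref{ass1} is checked for $\theta_1,\dots,\theta_4$ in \cite[Section 4]{TQP24}, and Assumption \ref{ass2} clearly holds for $\theta_1$, $\theta_3$ and $\theta_4$. For these three penalties only the KL property has to be assumed, and it holds whenever $f$ is semialgebraic \cite[Theorem 3]{Bolte14}.

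\noindent\textbf{(b)} Assumption \ref{ass2} cannot be omitted from part (ii). Take $\theta=\theta_2$, $f\equiv0$ and any $L_f>0$. By \eqref{column}, each update multiplies a factor by a positive scalar that is uniformly smaller than $1$. So $\Xb^k\to0$, although $\col(\Ub^k)=\col(\Ub^0)$ for all $k$.
\end{remark}

\section{Conclusion}\label{sec5}

Full convergence of the majorized PAM method with subspace correction follows from descent, stabilization of the rank, and two estimates at the rescaled pair \eqref{def-Y}. Consecutive factor pairs enter the subgradient estimate only through their column spaces. This is why the proof needs no alignment of singular vectors, no gap between singular values, and no additional condition on the iterates.

\end{document}
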